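# CHOOSING THE BANDWIDTH AND THE WEIGHTS FOR SPARSE AND DENSE FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

Local linear estimators of mean and covariance functions depend on a bandwidth and on a weight for each subject. We show that both can be chosen from the data without knowing the type of sampling plan. We assume independent random time points, moment conditions and mean-square Hölder continuity with an unknown exponent. For the covariance, the mean must be known or estimated accurately enough. Bandwidths are selected from a fine grid. For any weights under which no single subject dominates, leave-one-curve-out cross-validation minimizes the asymptotic mean integrated squared error up to a factor tending to one, even when the rate is parametric. A pairwise version attains the minimum over the grid and over all weighing schemes, for arbitrary numbers $N_i\ge2$ of measurements per subject. Generalized cross-validation behaves differently. For a smooth covariance with nonzero Laplacian, equal $N_i$ of at most polynomial order and uniform time points, it is optimal only for non-dense data. For ultra-dense Gaussian data and the Epanechnikov kernel, it then inflates the risk by a factor between $29/8$ and $25/4$. With nonuniform time points it can lose every polynomial rate.

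*Key words and phrases.* Local linear smoothing, cross-validation, generalized cross-validation, asymptotic optimality, weighing schemes.

## 1. Introduction

Most analyses of functional data begin with estimates of the mean and covariance functions. When each of $n$ curves is recorded with noise at $N_i$ irregular times, the standard estimates are local linear smoothers of the pooled measurements and of their within-subject products [Yao, Müller and Wang (2005), Li and Hsing (2010)]. Minimax rates are available for several smoothness classes [Cai and Yuan (2011), Gupta and Sriperumbudur (2026), Yan and Yao (2026)].

Zhang and Wang (2016) analyzed these smoothers for arbitrary $N_i$ and general weights, including equal weight per observation (OBS) and per subject (SUBJ). They divided functional data into non-dense, dense and ultra-dense types, and showed that the right bandwidth and the better scheme depend on the type. They left three practical questions open:

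- Can the bandwidth be chosen optimally from the data, for instance by the leave-one-curve-out cross-validation (CV) of Rice and Silverman (1991)?
- How should the weights be chosen when the type is unknown?
- Is the cheaper generalized cross-validation (GCV) consistent?

For independent observations, the optimality of CV is classical [Härdle and Marron (1985), Li (1987)]. For curves, Hart and Wehrly (1993) treated a mean estimator based on completely observed trajectories. Xu and Huang (2012) proved optimality of leave-subject-out CV for penalized spline regression, under conditions that make the risk larger in order than the parametric term. Golovkine, Klutchnikoff and Patilea (2025) obtained adaptive rates by estimating the regularity of the paths. Recent validation bounds, such as those of Chang and Hu (2026) and Nembe (2026), match an oracle up to a constant factor. Zhang and Wang (2018) derived weights that optimize the rate bound at a given bandwidth. To our knowledge, exact optimality across sampling types has not been established for the mean or the covariance.

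The classical argument shows that the CV score estimates the loss, and that the loss is close to its expectation. Both steps fail for dense data, where the sampling variation of the $n$ curves is as large as the risk. We show that the two failures cancel, apart from a term that does not depend on the bandwidth.

This has three consequences, under the assumptions in Appendix A. First, CV minimizes the risk for every type of data, provided that no subject dominates the weights. No derivatives are required. Second, pairwise CV comparisons recover the best grid bandwidth and the best of all weighing schemes together, with no condition on the $N_i$ beyond $N_i\ge2$. Third, we identify the function that GCV minimizes. For ultra-dense data with equal $N_i=N$ and uniform time points, GCV keeps the bandwidth for a smooth covariance at order $1/N$, and the resulting loss of efficiency does not vanish as $N$ grows.

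We also show that risk is the right criterion. In a dense Gaussian model, no bandwidth selector for the mean can minimize the realized loss, even locally uniformly.

Section 2 defines the estimators and selectors. Sections 3–5 treat CV, the choice of weights and GCV, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2. Methodology

We observe
$$Y_{ij}=X_i(T_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N_i .$$
The curves $X_i=\mu+U_i$ on $[0,1]$ have mean $\mu$ and covariance $\gamma$. The times have density $f$ and the errors have variance $\sigma^2$.

We treat the two targets together, using an index $d$.

- For the mean, $d=1$ and $\theta=\mu$. The responses are $Z=Y_{ij}$ at locations $T=T_{ij}$, and $\zeta_i=U_i$.
- For the covariance, $d=2$ and $\theta=\gamma$. The responses are the raw covariances $Z=\{Y_{ij}-\hat\mu(T_{ij})\}\{Y_{il}-\hat\mu(T_{il})\}$, $j\ne l$, at $T=(T_{ij},T_{il})$. Here $\zeta_i(s,t)=U_i(s)U_i(t)-\gamma(s,t)$.

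Let $f_d$ be the density of $T$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f_d)$. Write $\mathbb P_i$ for the average over the responses of subject $i$.

A weighing scheme is a probability vector $p=(p_1,\dots,p_n)$, and $\mathbb P=\sum_ip_i\mathbb P_i$. SUBJ takes $p_i=1/n$, and OBS takes $p_i$ proportional to the number of responses. With $K_h(u)=\prod_{r\le d}K(u_r/h)/h$, the estimator $\hat\theta_{p,h}(x)$ is the intercept $\alpha_0$ in
$$\min_{\alpha_0,\alpha_1}\ \mathbb P\big[\{Z-\alpha_0-\alpha_1^\top(T-x)\}^2K_h(T-x)\big].\tag{2.1}$$
It is defined arbitrarily if the minimizer is not unique. Its loss is $L(p,h)=\|\hat\theta_{p,h}-\theta\|^2$.

Let $\theta+b_h$ be the fit obtained when $Z$ is replaced by $\theta(T)$ and $\mathbb P$ by the law $P$ of $T$. Put $\kappa=\int K^2$, $K_0=K(0)$ and $c_0=E\|\zeta_1\|^2$. For $d=1$, define
$$c_1=\int\{\gamma(t,t)+\sigma^2\}\,dt,\qquad \tau_i(h)=c_0+\frac{\kappa c_1}{N_ih}.$$
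For $d=2$, define
$$V_3(s,t)=E\zeta_1(s,t)^2,\quad V_2=V_3+\sigma^2\gamma(t,t),\quad V_1=V_2+\sigma^2\gamma(s,s)+\sigma^4,$$
$$c_1=\iint V_2(s,t)f(t)\,ds\,dt,\quad c_2=\iint V_1\,ds\,dt,\quad 
\tau_i(h)=c_0+\frac{2\kappa c_1}{N_ih}+\frac{\kappa^2c_2}{N_i(N_i-1)h^2}.$$
The *risk* is the asymptotic mean integrated squared error
$$R(p,h)=\|b_h\|^2+V(p,h),\qquad V(p,h)=\sum_ip_i^2\tau_i(h).\tag{2.2}$$
To first order, $V$ is the integral of the variances in Theorems 3.1 and 3.2 of Zhang and Wang (2016). We also write
$$\pi_0=\sum_ip_i^2,\qquad \pi_1=\sum_i\frac{p_i^2}{N_i},\qquad \pi_2=\sum_i\frac{p_i^2}{N_i(N_i-1)}.$$

Candidate bandwidths form a finite set $\mathcal H\subset(0,\eta]$, where $\eta=\eta_n\to0$. The *default tuning* is
$$\eta=e^{-\sqrt{\log n}},\qquad \mathcal H=\{\eta e^{-k/\log n}:k=0,1,\dots,\lfloor\log^3n\rfloor\}.$$
Put $\omega_i(h)=\{1+1/(N_ih)\}^d$, so that $\tau_i\asymp\omega_i$. For a nonrandom scheme $p$, let $\mathcal H_p$ consist of the $h\in\mathcal H$ with
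$$\max_ip_i\omega_i(h)\le\eta,\qquad \max_ip_i^2\omega_i(h)\le\eta\sum_kp_k^2\omega_k(h).\tag{2.3}$$
These conditions involve only known quantities. They say that no subject dominates a local fit or the variance. Whenever $\mathcal H_p$ is used, we assume it is nonempty.

Let $\hat\theta^{-i}_{p,h}$ be the fit without subject $i$, and let $H$ be the coefficient of a response in its own fitted value. Define
$$\mathrm{CV}(p,h)=\sum_ip_i\mathbb P_i\{Z-\hat\theta^{-i}_{p,h}(T)\}^2,\qquad 
\mathrm{GCV}(p,h)=\frac{\mathbb P\{Z-\hat\theta_{p,h}(T)\}^2}{(1-\mathbb PH)^2}.$$
Under OBS, the second is the criterion of Craven and Wahba (1979) applied to the pooled scatterplot. Let $\hat h$, $\tilde h$ and $h_0$ minimize CV, GCV and $R$, respectively, over $\mathcal H_p$, and put $R_p=R(p,h_0)$.

Assumptions (A1), (B1)–(B3) and (C1)–(C2) of Appendix A hold throughout. The smoothness condition (S) is used only where stated.

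## 3. Cross-validation

Put
$$\bar\zeta_p=\sum_ip_i\zeta_i,\qquad G_p=\sum_{i\ne k}p_ip_k\langle\zeta_i,\zeta_k\rangle .$$
Then $\theta+\bar\zeta_p$ is the weighted sample mean, or the weighted sample covariance about $\mu$, of the unobserved curves. Both $\|\bar\zeta_p\|^2$ and $G_p$ are $O_P(\pi_0)$.

**THEOREM 3.1.** *For any $N_i\ge2$ and any nonrandom scheme $p$, there is a random variable $Q_p$ not depending on $h$ such that, uniformly over $h\in\mathcal H_p$ and with $R=R(p,h)$,*
$$\mathrm{CV}(p,h)=Q_p+R+o_P(R),\tag{3.1}$$
$$L(p,h)=R+2\langle b_h,\bar\zeta_p\rangle+G_p+o_P(R),\tag{3.2}$$
$$\|\hat\theta_{p,h}-\theta-\bar\zeta_p\|^2=R-c_0\pi_0+o_P(R).\tag{3.3}$$
*Consequently, $R(p,\hat h)/R_p\to1$ in probability.*

The explicit terms in (3.2) have expectation $R$, which justifies (2.2). For dense data the random term $2\langle b_h,\bar\zeta_p\rangle$ can be as large as $R$, but it is absent from (3.1).

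**COROLLARY 3.1.**

(a) *Non-dense data: if $\pi_0/R_p\to0$, then $L(p,\hat h)/\min_{\mathcal H_p}L(p,\cdot)\to1$ in probability.*

(b) *Ultra-dense data: if $R_p/\pi_0\to c_0$, then $\|\hat\theta_{p,\hat h}-\theta-\bar\zeta_p\|=o_P(\pi_0^{1/2})$.*

(c) *All types: under* (S)*, the default tuning and $\max_ip_i=O(1/n)$,*
$$\frac{R(p,\hat h)}{\inf_{0<h\le\eta}R(p,h)}\xrightarrow{P}1,\qquad L(p,\hat h)=L(p,h_0)+o_P(R_p).$$

REMARK 1. Under (S) and the default tuning, with $N_i=N$ and $p_i=1/n$, the conditions in (a) and (b) reduce to $N/n^{1/4}\to0$ and $N/n^{1/4}\to\infty$. The weight condition in (c) is (C3c) or (D3c) of Zhang and Wang (2016), and it always holds for SUBJ. Theorem 3.1 does not need it. The theorem also covers Brownian motion and other processes whose covariance is not differentiable.

Part (a) is the classical form of optimality. The next result shows that no selector extends it to dense data.

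**THEOREM 3.2.** *Let $d=1$, $N_i=N$, $p_i=1/n$ and $\liminf N/n^{1/4}>0$, with the default tuning. Assume* (S)*, and let $U$ be Gaussian with $\operatorname{Var}\langle U,\mu''\rangle>0$. There is a fixed Hölder function $\psi$ such that no selector $\check h\in\mathcal H_p$ satisfies*
$$L(p,\check h)\big/\min_{\mathcal H_p}L(p,\cdot)\xrightarrow{P}1$$
*under both of the mean functions $\mu$ and $\mu+n^{-1/2}\psi$.*

## 4. Choice of the weighing scheme

For given $h$, the variance is minimized by $p_i\propto1/\tau_i(h)$, with minimum $V^*(h)=1/\sum_i\tau_i(h)^{-1}$. Our benchmark is
$$R^*=\min_{h\in\mathcal H}\min_pR(p,h)=\min_{h\in\mathcal H}R^*(h),\qquad R^*(h)=\|b_h\|^2+V^*(h).$$

Since $Q_p$ depends on $p$, (3.1) does not allow CV scores to be compared across schemes. We therefore compare bandwidths in pairs, using a common scheme within each pair. Selection by pairwise comparison is familiar from Goldenshluger and Lepski (2011), although the statistic here is different.

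Let $\hat c_0,\dots,\hat c_d$ be consistent estimators, rounded to positive multiples of $1/\log n$. Appendix C gives a choice that works for all $N_i\ge2$. Let $\hat\tau_i$, $\hat V$ and $\hat V^*$ be the corresponding plug-in quantities. Define
$$m(h)=\sum_i\frac1{\omega_i(h)},\qquad q_i(h)=\frac1{m(h)\omega_i(h)},\qquad \mathcal H^*=\{h\in\mathcal H:m(h)\ge1/\eta\}.$$
For $h,h'\in\mathcal H^*$, take $q=q(\min\{h,h'\})$ and put
$$\Psi(h,h')=\{\mathrm{CV}(q,h)-\hat V(q,h)+\hat V^*(h)\}-\{\mathrm{CV}(q,h')-\hat V(q,h')+\hat V^*(h')\}.$$
The selected bandwidth and weights are
$$\hat h_*=\operatorname*{argmin}_{h\in\mathcal H^*}\max_{h'\in\mathcal H^*}\Psi(h,h'),\qquad \hat p_i\propto1/\hat\tau_i(\hat h_*).$$

**THEOREM 4.1.** *With the default tuning, for every array of counts $N_i\ge2$,*
$$R(\hat p,\hat h_*)/R^*\xrightarrow{P}1,\qquad L(\hat p,\hat h_*)=O_P(R^*).$$
*Moreover:*

(a) *If $\max_i\hat p_i=o_P(R^*)$, as is the case for bounded $N_i$, then $L(\hat p,\hat h_*)/R^*\to1$ in probability.*

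(b) *If $nR^*\to c_0$, then $\|\hat\theta_{\hat p,\hat h_*}-\theta-n^{-1}\sum_i\zeta_i\|=o_P(n^{-1/2})$.*

(c) *Under* (S)*, $R^*\sim\inf_{0<h\le\eta}\min_pR(p,h)$.*

REMARK 2. (i) Suppose that some weights and some grid bandwidth reach the risk $c_0/n$ of completely observed curves. By (b), the data-driven estimator is then asymptotically equivalent to the complete-data estimator. The user need not decide whether the data are ultra-dense.

(ii) The gain over OBS, SUBJ and all their mixtures can be a power of $n$. Let $d=1$ and assume (S). Give one subject $n^3$ measurements, give $\lceil n^{0.9}\rceil$ subjects $\lceil n^{1/4}\rceil$ each, and give the rest two. A mixture with OBS proportion $\alpha$ has variance at least a constant times $\alpha^2+(1-\alpha)^2/(nh)$, so its risk is at least of order $n^{-4/5}$. Equal weights on the middle group, with $h\asymp n^{-1/4}$, show that $R^*=O(n^{-9/10})$.

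## 5. Generalized cross-validation

Let $\bar c=E\{Z-\theta(T)\}^2$, computed with $\hat\mu=\mu$. It integrates the conditional variance of $Z$ against $f_d$, whereas $c_d$ integrates it against Lebesgue measure.

**THEOREM 5.1.** *In the setting of Theorem 3.1, there is $Q_p'$ not depending on $h$ such that, uniformly over $h\in\mathcal H_p$,*
$$\mathrm{GCV}(p,h)=Q_p'+R-\frac{2K_0^d(c_d-\bar c)\pi_d}{h^d}-\frac{4(d-1)K_0c_1\pi_1}{h}+o_P(R).\tag{5.1}$$

The first extra term multiplies the $h^{-d}$ part of the variance by
$$\lambda=1-2(K_0/\kappa)^d(1-\bar c/c_d).$$
This is the heteroscedasticity effect known from Andrews (1991), and $\lambda=1$ when $f$ is uniform. The second extra term occurs only for the covariance and comes from raw covariances that share a measurement. It is related to the failure of pointwise deletion under correlated errors [Hart (1991)].

Below, a *balanced design* means $N_i=N$ with $N$ at most a power of $n$, $p_i=1/n$, and the default tuning.

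### 5.1. Mean function

**COROLLARY 5.1.** *Let $d=1$.*

(a) *If $\lambda=1$, or if $\lambda>0$ and $R_p/\pi_0\to c_0$, then $R(p,\tilde h)/R_p\to1$ in probability.*

(b) *In a balanced design with* (S)*, $\lambda>0$ and $N=O(n^{1/4})$, we have $\tilde h/h_0\to\lambda^{1/5}$ in probability.*

Thus within-subject correlation alone does not harm GCV for the mean at first order.

### 5.2. Covariance function

**COROLLARY 5.2.** *Let $d=2$ in a balanced design, with* (S) *and $\lambda>0$. All limits are in probability.*

*Case 1. If $N/n^{1/4}\to0$, then $R(p,\tilde h)/R_p\to(\lambda^{2/3}+2\lambda^{-1/3})/3$.*

*Case 2. If $N/n^{1/4}$ has a positive finite limit, then $R(p,\tilde h)/R_p$ tends to a constant, which exceeds one when $\lambda\le1$.*

*Case 3. If $N/n^{1/4}\to\infty$, then, with $\varrho=(2K_0/\kappa-1)/\lambda$,*
$$N\tilde h\to\frac{\kappa c_2}{\varrho c_1},\qquad \frac{R(p,\tilde h)}{R_p}\to1+(\varrho^2+2\varrho)\frac{c_1^2}{c_0c_2}.$$

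REMARK 3. Let $f$ be uniform, so that GCV is optimal in Case 1 only. The Epanechnikov kernel has $K_0=3/4$ and $\kappa=3/5$, giving $\varrho^2+2\varrho=21/4$. With $v=\int\gamma(t,t)\,dt$,
$$\frac{c_1^2}{c_0c_2}=\frac{c_0^2+2\sigma^2vc_0+\sigma^4v^2}{c_0^2+2\sigma^2vc_0+\sigma^4c_0}.$$
Without noise, the limit in Case 3 is therefore exactly $25/4$. For Gaussian curves, $c_0=v^2+\|\gamma\|^2\in[v^2,2v^2]$, so the limit lies in $[29/8,25/4]$ at every noise level.

**COROLLARY 5.3.** *In a balanced design with $d=1$ or $2$, suppose that $\lambda<0$. Then $\tilde h/\min\mathcal H_p\to1$ in probability, and $R(p,\tilde h)\asymp\eta$ with probability tending to one. In contrast, $R_p=O(n^{-a})$ for some $a>0$.*

REMARK 4. This can happen when the variance grows over time while visits become less frequent. Take noiseless Brownian motion with known mean, $f(t)=(5-4t)/3$ and $d=2$. Then $V_1(s,t)=st+\min(s,t)^2$, $c_2=5/12$ and $\bar c=79/324$. The Epanechnikov kernel gives $\lambda=-8/27$.

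## 6. Conclusion

Under our assumptions, local linear smoothers can be tuned optimally without identifying the type of functional data. Deleting whole curves selects the bandwidth, and pairwise comparisons select the weights as well. GCV on the pooled scatterplot is not a safe substitute, especially for the covariance.

The results are first order and concern the $L^2(f_d)$ error, with time points independent of the curves. Without (S), the benchmark is the best bandwidth on the grid. We have not treated binned or presmoothed versions of GCV, bandwidths aimed at eigenfunctions, or finite-sample performance.

## APPENDIX A: ASSUMPTIONS

### A.1. Kernel function

(A1) $K$ is a symmetric probability density supported on $[-1,1]$. It is Lipschitz on $\mathbb R$ and maximal at zero.

### A.2. Time points and true functions

(B1) The curves, times and errors are three independent i.i.d. families. The curves are jointly measurable, $Ee=0$ and $\sigma^2\ge0$. The density $f$ is Lipschitz and bounded away from zero. The $N_i\ge2$ are nonrandom and may depend on $n$.

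(B2) $\sup_tE|X(t)|^{4d}<\infty$, $E|e|^{4d}<\infty$ and $c_0>0$.

(B3) $E|X(s)-X(t)|^2\le C|s-t|^a$ for some $C$ and $a>0$.

(S) $\theta$ is twice continuously differentiable and $\beta=\|g_0\|^2>0$, where $g_0=\frac12\int u^2K(u)\,du\cdot\sum_r\partial_r^2\theta$.

Under (S), Taylor expansion gives $\|b_h-h^2g_0\|=o(h^2)$. The boundary strip is negligible, since it has measure $O(h)$ and bias $O(h^2)$.

### A.3. Bandwidths and centering

(C1) $\eta\log^kn\to0$ for every $k$. The set $\mathcal H\subset(0,\eta]$ is nonrandom. Both $|\mathcal H|$ and $\log(1/\min\mathcal H)$ are bounded by a power of $\log n$.

(C2) When $d=2$, the function $g=\hat\mu-\mu$ is Lipschitz, with $\|g\|_\infty=O_P(n^{-1/4-a})$ and $\|g'\|_\infty=O_P(n^{-a})$ for some $a>0$.

Condition (C2) covers a known mean, and it allows $\hat\mu$ to be computed from the same data. If $\mu''$ is bounded, it holds for any estimator with uniform error $O_P(n^{-1/3})$ after linear interpolation between knots of spacing $n^{-1/6}$.

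## APPENDIX B: CROSS-VALIDATION

The large constant $C$ and the small exponent $a>0$ may change from line to line. They depend only on the constants in the assumptions, so the model may vary with $n$. Until Section B.3, take $\hat\mu=\mu$.

Fix a nonrandom pair $(p,h)$ with $h\in\mathcal H$ and $\max_ip_i\omega_i\le C\eta$. Put
$$\bar R=R+\eta^{-1}\max_ip_i^2\omega_i .$$
We will repeatedly use
$$c_0/n\le c_0\pi_0\le V\le C\eta,\qquad \sum_ip_i^3\omega_i^2\le C\eta V,\qquad \sum_ip_i^4\omega_i^2\le C\eta\bar R^2.\tag{B.1}$$

**PROPOSITION 1.** *Over any nonrandom family of such pairs whose size is at most a power of $\log n$,* (3.1)–(3.3) *hold uniformly with remainder $o_P(\bar R)$.*

This implies Theorem 3.1, because $\bar R\le CR$ on $\mathcal H_p$.

### B.1. Preliminary lemmas

Let $\varepsilon=Z-\theta(T)$, and let $\mathcal T$ denote all the time points. Then $E(\varepsilon\mid\mathcal T)=0$ and $E(\varepsilon^4\mid\mathcal T)\le C$. By (B2), (B3) and interpolation of moments, $\theta$ and $\gamma$ are Hölder continuous, and $\zeta_i$ is Hölder continuous in mean square.

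Put $z(x,t)=(1,(t-x)^\top/h)^\top$ and $k(x,t)=K_h(t-x)z(x,t)$. Define
$$S(x)=P[kz^\top],\qquad \hat S(x)=\mathbb P[kz^\top],\qquad W(x,t)=\mathbf e^\top S(x)^{-1}k(x,t),$$
where $\mathbf e$ is the first unit vector. The eigenvalues of $S(x)$ are bounded away from zero and infinity, including at the boundary. Hence
$$|W(x,t)|\le Ch^{-d}I(|t-x|_\infty\le h),\qquad P[W(x,\cdot)]=1.$$
It follows that $W$ is a uniformly bounded operator on $L^2(f_d)$, with $\|b_h\|_\infty\le Ch^a$ and $E\|W\zeta_i-\zeta_i\|^2\le Ch^a$. In particular, $\bar R\le C\eta^a$.

The population residual $r(x,t)=\theta(t)-z^\top S^{-1}P[k\theta]$ satisfies $P[kr]=0$, and $|r|\le Ch^a$ wherever $k\ne0$. Define the centered processes
$$A_i(x)=\mathbb P_i[k\varepsilon],\qquad B_i(x)=\mathbb P_i[kr],\qquad \xi_i=\mathbf e^\top S^{-1}A_i .$$
Let $A,B,\xi$ be their sums with weights $p_i$. A superscript $-i$ means that the $i$th term is omitted. The normal equations give
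$$\hat\theta-\theta=b_h+\mathbf e^\top\hat S^{-1}(A+B),\tag{B.2}$$
and the same identity holds with superscripts $-i$.

Put $\nu_i(x)=h^{-d}\mathbb P_iI(|T-x|_\infty\le h)$. By Minkowski's inequality,
$$E\{|A_i(x)|^s\mid\mathcal T\}\le C\nu_i(x)^s\quad(1\le s\le4),\qquad |B_i|\le Ch^a\nu_i.\tag{B.3}$$

**LEMMA 1.** *For $s=1,\dots,4$, $E\nu_i(x)^s\le C\omega_i^{s-1}$. Given that a specified response of subject $i$ is located at $x$, the conditional expectation of $\nu_i(x)^s$ is at most $C\omega_i^s$. Moreover,*
$$E\,\mathbb P_i\nu_i^2+E\|\xi_i\|^4+E(\mathbb P_i[\varepsilon\xi_i])^2\le C\omega_i^2 .$$

PROOF. Expand $\nu_i(x)^s$. The terms involving $u$ distinct time points, where $d\le u\le sd$, contribute at most $C(N_ih)^{u-sd}$. This proves the first claim.

Next, $\nu_i(x)\le C\prod_rM_r/(N_ih)$, where $M_r$ counts the subject's times within $h$ of $x_r$. Under the stated conditioning, $M_r$ is at most 2 plus a binomial variable with mean $O(N_ih)$. Hölder's inequality gives the second claim, and hence the bound on $E\,\mathbb P_i\nu_i^2$.

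Finally, $\|\nu_i\|^2\le C\,\mathbb P_i\tilde\nu_i$, where $\tilde\nu_i$ uses bandwidth $2h$. By (B.3) and Minkowski's inequality, the two remaining expectations are at most $CE\|\nu_i\|^4$ and $CE(\mathbb P_i\nu_i)^2$. □

**LEMMA 2.** *There is a $\mathcal T$-measurable event $\mathcal E$ of probability $1-O(1/n)$ on which, for all $x$ and $i$,*
$$|\hat S(x)-S(x)|+|\hat S^{-i}(x)-S(x)|\le C\eta^{1/8},\qquad \sum_kp_k\nu_k(x)\le C.$$

PROOF. Let $\rho=\eta^{1/8}$ and $\ell=10\log\{n/(\rho h)\}$, which is at most a power of $\log n$. Divide $[0,1]$ into equal intervals of length between $\rho h/2$ and $\rho h$, and $[0,1]^d$ into the product cells $J$.

By Chernoff's bound, subject $i$ has at most $C(N_i\rho h+\ell)$ times in a given interval, except with probability $e^{-\ell}$. When these bounds hold,
$$p_i\mathbb P_i(J)\le t_0:=C\ell^dh^d\eta .$$
Truncating the summands of $\mathbb P(J)$ at $t_0$ changes its expectation by at most $2e^{-\ell}=o(\rho P(J))$. By Bernstein's inequality, the truncated sum differs from $P(J)$ by more than $\rho P(J)$ with probability at most
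$$2\exp\{-\rho^2P(J)/(Ct_0)\}\le2\exp\{-\eta^{-1/2}/(C\ell^2)\}\le e^{-\ell}.$$
Take a union bound over subjects, intervals and cells.

Each entry of $kz^\top$ is $h^{-d}$ times a compactly supported Lipschitz function of $(t-x)/h$. Approximating it by a constant on each cell gives $|\hat S-S|\le C\rho$. The same cell bounds give $\sum_kp_k\nu_k\le C$. A single subject contributes at most $C(\rho h)^{-d}t_0\le C\rho$ to $\hat S$. □

**LEMMA 3.** *For any function $\phi$ independent of subject $i$,*
$$E\{\mathbb P_i[\varepsilon\phi]-\langle\zeta_i,\phi\rangle\}^2+E\langle\xi_i-\zeta_i,\phi\rangle^2\le C\eta^a\omega_iE\|\phi\|^2 .$$

PROOF. Given $X_i$ and $\phi$, the variable $\mathbb P_i[\varepsilon\phi]$ is a U-statistic of order $d$ with mean $\langle\zeta_i,\phi\rangle$. Its variance is at most $d/N_i$ times the second moment of its kernel. Since $1/N_i\le h\omega_i$, this bounds the first term.

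For the second, $\langle\xi_i,\phi\rangle=\mathbb P_i[\varepsilon W^*\phi]$, where $W^*$ is the adjoint of $W$. Apply the first bound to $W^*\phi$, and use $E\|W\zeta_i-\zeta_i\|^2\le Ch^a$. □

**LEMMA 4.** *Let $\tau_i^\sharp$ be $\tau_i$ with $\kappa$ replaced by $K_0$. Up to errors $O(h^a\omega_i)$,*
$$E\|\xi_i\|^2=\tau_i,\qquad E\|\xi_i-\zeta_i\|^2=\tau_i-c_0,\qquad E\,\mathbb P_i[\varepsilon\xi_i]=\tau_i^\sharp .$$

PROOF. The first and third expectations are the integrals against $f_d$ of $E\xi_i(x)^2$ and $E\{\varepsilon\xi_i(T)\mid T=x\}$. By Lemma 1 both integrands are $O(\omega_i)$. We may therefore discard the $x$ within $2h$ of the boundary and, for $d=2$, those with $|x_1-x_2|\le2h$. For the remaining $x$,
$$W(x,t)=K_h(t-x)/f_d(x)+O(h^{1-d})I(|t-x|_\infty\le h).$$

Let $d=2$ and $x=(s,t)$. Expand each integrand over pairs of responses located near $x$. Two such responses can share a measurement only in the same coordinate. According as they share both measurements, the first, the second or neither, their conditional covariance is
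$$V_1(s,t),\qquad V_2(s,t),\qquad V_2(t,s),\qquad V_3(s,t),$$
up to $O(h^a)$. With $N=N_i$, the respective proportions of pairs are
$$\frac1{N(N-1)},\qquad\frac{N-2}{N(N-1)},\qquad\frac{N-2}{N(N-1)},\qquad\frac{(N-2)(N-3)}{N(N-1)} .$$
Up to factors $1+O(h)$, an unshared coordinate contributes 1. A shared coordinate $r$ contributes $\kappa/\{hf(x_r)\}$ to the first integrand and $K_0/\{hf(x_r)\}$ to the other.

Replacing the last three proportions by $1/N$, $1/N$ and 1 costs $O(N^{-2}h^{-1}+N^{-1})=O(h\omega_i)$. Integration gives $\tau_i$ and $\tau_i^\sharp$. For $d=1$ the same calculation has covariances $\gamma(x,x)+\sigma^2$ and $\gamma(x,x)$, in proportions $1/N$ and $1-1/N$.

The second identity follows from the first, because $E(\xi_i\mid X_i)=W\zeta_i$. □

### B.2. Proof of Proposition 1 with known mean

Write $F\approx F'$ if $E\{|F-F'|I_{\mathcal E}\}\le C\eta^a\bar R$. By Markov's inequality and (C1), such relations give $o_P(\bar R)$ remainders uniformly over the family.

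If $F_{ik}$ depends on subjects $i$ and $k$ and has mean zero in each separately, then
$$E\Big(\sum_{i\ne k}p_ip_kF_{ik}\Big)^2\le2\sum_{i\ne k}p_i^2p_k^2EF_{ik}^2.\tag{B.4}$$
The same holds conditionally on $\mathcal T$.

*Step 1: random denominators.* Put
$$\Delta_i=\hat\theta^{-i}-\theta-b_h-\xi^{-i}=\mathbf e^\top\{(\hat S^{-i})^{-1}-S^{-1}\}A^{-i}+\mathbf e^\top(\hat S^{-i})^{-1}B^{-i}.$$
On $\mathcal E$, $|\Delta_i|\le C\eta^{1/8}|A^{-i}|+C|B^{-i}|$. This bound is independent of subject $i$ and has mean square at most $C\eta^aV$ at each $x$. Hence $\sum_ip_i\mathbb P_i\Delta_i^2\approx0$. In the same way, $\|\hat\theta-\theta-b_h-\xi\|^2\approx0$.

Now condition on $\mathcal T$ in $\sum_ip_i\mathbb P_i[\varepsilon\Delta_i]$. The part involving $A^{-i}$ has the form (B.4). The part involving $B^{-i}$ is a sum of independent centered variables. On $\mathcal E$, the conditional second moment is therefore at most
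$$C\eta^{1/4}\sum_{i\ne k}p_i^2p_k^2(\mathbb P_i\nu_k)^2+C\sum_ip_i^2\,\mathbb P_i|B^{-i}|^2 .$$
This has expectation at most $C\eta^a\pi_0V$. Thus $\sum_ip_i\mathbb P_i[\varepsilon\Delta_i]\approx0$.

*Step 2: the loss.* Lemma 3 and independence give
$$\langle b_h,\xi\rangle\approx\langle b_h,\bar\zeta_p\rangle\approx\mathbb P[\varepsilon b_h].\tag{B.5}$$
For $i\ne k$, consider $\langle\xi_i,\xi_k\rangle$, $\langle\xi_i,\zeta_k\rangle$ and $\mathbb P_i[\varepsilon\xi_k]$. By Lemma 3, applied to one subject at a time, each differs from $\langle\zeta_i,\zeta_k\rangle$ by at most $C\eta^a\omega_i\omega_k$ in mean square. By (B.4), each of their sums over $i\ne k$ with weights $p_ip_k$ is $\approx G_p$.

The diagonal sums have variance at most $C\sum_ip_i^4\omega_i^2$, by Lemma 1. Lemma 4 and (B.1) give
$$\sum_ip_i^2\|\xi_i\|^2\approx V,\qquad \sum_ip_i^2\|\xi_i-\zeta_i\|^2\approx V-c_0\pi_0,\qquad \sum_ip_i^2\mathbb P_i[\varepsilon\xi_i]\approx\sum_ip_i^2\tau_i^\sharp.\tag{B.6}$$
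Expanding $\|b_h+\xi\|^2$ and $\|b_h+\xi-\bar\zeta_p\|^2$, and using Step 1 with the Cauchy–Schwarz inequality, proves (3.2) and (3.3). We have also shown that
$$\sum_ip_i\mathbb P_i[\varepsilon(\hat\theta^{-i}-\theta)]\approx\langle b_h,\bar\zeta_p\rangle+G_p.\tag{B.7}$$

*Step 3: the empirical norm.* Let $\Xi_i=p_i(\mathbb P_i-P)(b_h+\xi^{-i})^2$. Let $\Xi_i^k$ be the same expression with subject $k$ also omitted from $\xi$. Both have mean zero given all subjects other than $i$. Consequently, for $i\ne k$,
$$E\,\Xi_i\Xi_k=E(\Xi_i-\Xi_i^k)(\Xi_k-\Xi_k^i).$$
This gives the standard leave-one-out bound
$$E\Big(\sum_i\Xi_i\Big)^2\le\sum_iE\,\Xi_i^2+\sum_{i\ne k}E(\Xi_i-\Xi_i^k)^2 .$$

By Lemma 1, $E\xi^{-i}(x)^4\le C(V^2+\sum_kp_k^4\omega_k^3)\le C\eta V$. Also $P[b_h^4]\le C\eta^a\|b_h\|^2$. Hence $E\,\Xi_i^2\le C\eta^ap_i^2R$.

The two squares in $\Xi_i-\Xi_i^k$ differ by $2p_k\xi_k(b_h+\xi^{-i,-k})+p_k^2\xi_k^2$. Therefore
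$$E(\Xi_i-\Xi_i^k)^2\le Cp_i^2(p_k^2\omega_kR+p_k^4\omega_k^3)\le C\eta^ap_i^2p_k^2\omega_k .$$
It follows that $\sum_i\Xi_i\approx0$. Also $E\sum_ip_i\|\xi-\xi^{-i}\|^2\le C\eta V$. With Step 1, these bounds give
$$\sum_ip_i\mathbb P_i(\hat\theta^{-i}-\theta)^2\approx\|b_h+\xi\|^2\approx R+2\langle b_h,\bar\zeta_p\rangle+G_p.\tag{B.8}$$

The CV score equals $\mathbb P\varepsilon^2$, plus the left side of (B.8), minus twice the left side of (B.7). The terms $\langle b_h,\bar\zeta_p\rangle$ cancel, leaving
$$\mathrm{CV}(p,h)\approx\mathbb P\varepsilon^2-G_p+R .\qquad□$$

### B.3. Estimated mean

Let $d=2$. For arrays indexed by the responses, put $\langle u,u'\rangle_n=\mathbb P[uu']$. Let $\mathsf M$ map responses to fitted values, with or without deletion of the subject's own curve. On $\mathcal E$, both $\mathsf M$ and its adjoint $\mathsf M^*$ have $\mathcal T$-measurable kernels relative to $\mathbb P$, bounded by $Ch^{-d}I(|x-t|_\infty\le h)$. By Lemma 2 they are bounded in supremum norm.

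Suppose each entry of $u$ and $u'$ depends only on its own subject, and has mean zero and bounded variance given $\mathcal T$. Then
$$E\,I_{\mathcal E}\big\{\|\mathsf Mu\|_n^2+\|\mathsf M^*u\|_n^2+|\langle u,\mathsf Mu'\rangle_n|+\|\mathsf M\theta-\theta\|_n^2+|\langle u,\mathsf M\theta-\theta\rangle_n|\big\}\le CR.\tag{B.9}$$
Indeed, the first two terms contribute at most $C\sum_{i,k}p_ip_k^2E\,\mathbb P_i\nu_k^2\le CV$. In the third, the off-diagonal part has second moment at most $C\pi_0V$ by (B.4), and the diagonal part has absolute mean at most $C\sum_ip_i^2\omega_i$. For the last two, (B.2) gives
$$E\,I_{\mathcal E}\mathbb P_i(\mathsf M\theta-\theta)^2\le C(R+p_i^2\omega_i^2).$$
Summing with weights $p_i$ bounds the fourth term. Summing with weights $p_i^2$ bounds the second moment of the fifth by $CR^2$.

Put $\delta_{ij}=Y_{ij}-\mu(T_{ij})$ and
$$u^s_{ijl}=-\delta_{ij}I(s\le T_{il})-\delta_{il}I(s\le T_{ij}).$$
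Centering at $\hat\mu$ adds $\Delta=\Delta'+\Delta''$ to the responses, where
$$\Delta'=g(0)u^0+\int_0^1g'(s)u^s\,ds,\qquad \Delta''_{ijl}=g(T_{ij})g(T_{il}).$$
Let $F=\mathsf M\varepsilon+\mathsf M\theta-\theta$. Apart from a term free of $h$, the weighted sum of squared residuals changes by
$$2\langle F,\mathsf M\Delta\rangle_n+\|\mathsf M\Delta\|_n^2-2\langle\Delta,F\rangle_n-2\langle\varepsilon+\Delta,\mathsf M\Delta\rangle_n .$$

In terms involving only $\Delta'$, bound $g(0)$ and $g'$ by $O_P(n^{-a})$. Then apply (B.9) to $u^s$ and $\varepsilon$ under the integral. This does not require $g$ to be independent of the data.

In the other terms, use $\|\Delta''\|_\infty=O_P(n^{-a}R^{1/2})$, the Cauchy–Schwarz inequality and (B.9). For this purpose write $\langle\varepsilon+\Delta',\mathsf M\Delta''\rangle_n$ as $\langle\mathsf M^*(\varepsilon+\Delta'),\Delta''\rangle_n$.

A union bound over the family costs only a power of $\log n$, so the change is uniformly $o_P(R)$. The same bounds with $P$ in place of the outer average show that $\hat\theta$ changes by $o_P(R^{1/2})$ in $\|\cdot\|$. This completes the proof of Proposition 1. □

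### B.4. Remaining proofs for Section 3

PROOF OF COROLLARY 3.1. In (a), (3.2) gives $L/R\to1$ uniformly. Part (b) follows from (3.3) at $\hat h$.

For (c), let $h_1=n^{-1/4}/\log n$. If $h\ge h_1$, then $\omega_i\le Cn^{1/2}\log^2n$, so (2.3) holds. If $h<h_1$, then $R(p,h)\ge R(p,h_1)-o(1/n)$. Rounding a bandwidth up to the grid decreases $V$ and multiplies $\|b_h\|^2$ by $1+o(1)$. This proves the first claim.

The function $x\mapsto V(p,\sqrt x)$ is convex. Hence $\beta x^2+V(p,\sqrt x)$ exceeds its minimum on $(0,\eta^2]$ by at least $\beta$ times the squared distance to the minimizer. Both $\hat h^2$ and $h_0^2$ attain that minimum up to $o_P(R_p)$. Thus $\|b_{\hat h}-b_{h_0}\|=o_P(R_p^{1/2})$, and (3.2) gives the second claim. □

PROOF OF THEOREM 3.2. Put
$$\psi(t)=E\{U(t)\langle U,g_0\rangle\},\qquad s^2=\langle\psi,g_0\rangle>0,\qquad \Lambda=n^{-1/2}\sum_i\langle X_i-\mu,g_0\rangle .$$
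By the Cameron–Martin formula, the likelihood ratio of the complete curves under the two means is $\exp(\Lambda-s^2/2)$. Under $\mu$, $\Lambda\sim\mathcal N(0,s^2)$. The two models are therefore mutually contiguous, and statements in probability transfer between them.

Let $L_k$ be the loss relative to $\mu+kn^{-1/2}\psi$, for $k=0,1$. Put $x=\sqrt n\,h^2$ and $D_n=\kappa c_1n^{1/4}/N=O(1)$. The shift changes $b_h$ by $o(n^{-1/2})$. By (3.2), uniformly over $\mathcal H_p$,
$$nL_k=C_k+\varphi_k(x)+o_P(1+x^2+D_nx^{-1/2}),$$
$$\varphi_k(x)=\beta x^2+2x(\Lambda-ks^2)+D_nx^{-1/2},$$
where $C_k=O_P(1)$ does not depend on $h$.

Work on the event $-2\le\Lambda\le-1$, which has fixed positive probability. The minimizers $x_k$ of $\varphi_k$ lie in $[1/\beta,C]$. Since $\varphi_0'(x_1)=2s^2$ and $\varphi_0''$ is bounded on that interval, $x_1-x_0\ge1/C$.

The difference $\varphi_k(x)-\varphi_k(x_k)$ is at least $\beta(x-x_k)^2$, and also at least $D_nx^{-1/2}-C$. It therefore dominates the remainder outside any fixed neighborhood of $x_k$. The grid approximates each $x_k$, and $\min nL_k=O_P(1)$. A selector that is loss-optimal under both means would thus satisfy $\sqrt n\,\check h^2-x_k\to0$ in probability on this event for both $k$, a contradiction. □

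## APPENDIX C: WEIGHING SCHEMES

We first construct the $\hat c_r$. Choose two measurements $(T_1,Y_1)$ and $(T_2,Y_2)$ at random from each subject. Using $\lceil\log n\rceil$ bins per axis, form a histogram of $T_1$ and bin averages of $Y_1^rY_2^s$ over $(T_1,T_2)$, for $r,s\le2$ and $r+s\le2d$. By continuity and Chebyshev's inequality, these estimate $f$ and the conditional moments uniformly consistently. The constants $c_0,\dots,c_d$ are continuous functionals of these quantities, so the plug-in estimators are consistent.

PROOF OF THEOREM 4.1. We have $V^*(h)\asymp1/m(h)$. A bandwidth of order $n^{-1/4}$ gives $R^*\le Cn^{-a}=o(\eta)$, whereas $R^*(h)\ge\eta/C$ outside $\mathcal H^*$. Hence a minimizer $h_*$ of $R^*(\cdot)$ lies in $\mathcal H^*$ for large $n$.

Let $h\le h'$ belong to $\mathcal H^*$, and put $q=q(h)$. Then
$$q_i\le q_i\omega_i(h')\le1/m(h)\le\eta,\qquad \bar R(q,h')\le\|b_{h'}\|^2+C/m(h).$$
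Apply Proposition 1 to these at most $|\mathcal H|^2$ pairs. The term $Q_q$ cancels in $\Psi$, and $\hat\tau_i/\tau_i\to1$ uniformly in $i$ and $h$. Thus there is $\delta_n=o_P(1)$ such that, for all $h,h'\in\mathcal H^*$,
$$|\Psi(h,h')-R^*(h)+R^*(h')|\le\delta_n\{R^*(h)+R^*(h')\}.$$
When $\delta_n<1$, the definition of $\hat h_*$ gives
$$(1-\delta_n)R^*(\hat h_*)-(1+\delta_n)R^*\le\Psi(\hat h_*,h_*)\le\max_{h'}\Psi(h_*,h')\le2\delta_nR^* .$$
Since $\hat p$ minimizes $\hat V(\cdot,\hat h_*)$, we also have $V(\hat p,\hat h_*)/V^*(\hat h_*)\to1$. This proves the risk statement. Part (c) follows by the rounding argument for Corollary 3.1(c).

With probability tending to one, $\hat c_r\in[c_r/2,2c_r]$ for each $r$. The selected pair then belongs to a nonrandom family of polylogarithmic size on which $p_i\asymp q_i(h)$ and $\bar R\le CR$. So (3.3) holds at $(\hat p,\hat h_*)$, and it remains to control $\bar\zeta_{\hat p}$.

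Order the subjects by decreasing $N_i$. Then $\hat p_i$ is nonincreasing and $\hat p_1=O_P(R^*)$. Let $\Sigma_k=\sum_{i\le k}\zeta_i$. For $M\ge1$, Doob's inequality on dyadic blocks gives
$$E\max_k\frac{\|\Sigma_k\|^2}{(k+M)^2}\le\frac CM .$$
Summation by parts, with $\hat p_{n+1}=0$, yields
$$\|\bar\zeta_{\hat p}\|\le\sum_k(\hat p_k-\hat p_{k+1})\|\Sigma_k\|\le(1+M\hat p_1)\,O_P(M^{-1/2}).$$
Taking $M=1/R^*$ proves $L=O_P(R^*)$.

For (a), take $M$ to be an arbitrarily large multiple of $1/R^*$ and use $\pi_0\le\hat p_1$. If the $N_i$ are bounded, then $\hat p_1=O_P(1/n)$ and $R^*\ge1/(Cn\eta)$, so the condition of (a) holds.

In (b), $c_0/n\le c_0\pi_0\le R(\hat p,\hat h_*)$ forces $n\pi_0\to1$, and the right side of (3.3) is $o_P(1/n)$. The sequence $w_i=n\hat p_i-1$ is monotone and uniformly $O_P(1)$, with $n^{-1}\sum_iw_i^2\to0$. For fixed $t\in(0,1/2)$, it is therefore uniformly $o_P(1)$ on $tn\le i\le(1-t)n$. Summation by parts and Doob's inequality on this block and the two end blocks give
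$$n^{-1/2}\Big\|\sum_iw_i\zeta_i\Big\|=o_P(1)+O_P(\sqrt t).$$
Letting $t\downarrow0$ proves (b). □

## APPENDIX D: GENERALIZED CROSS-VALIDATION

PROOF OF THEOREM 5.1. First let $\hat\mu=\mu$. At the locations of subject $i$, (B.2) reads
$$\hat\theta-\theta=b_h+\mathbf e^\top\hat S^{-1}(A^{-i}+B^{-i})+s_i,\qquad s_i=p_i\mathbf e^\top\hat S^{-1}(A_i+B_i).$$
Section B.2 applies to the terms other than $s_i$. It used only that the denominator is $\mathcal T$-measurable and satisfies Lemma 2.

By (B.3) and Lemmas 1 and 2,
$$E\,I_{\mathcal E}\sum_ip_i\mathbb P_is_i^2\le C\sum_ip_i^3\omega_i^2,\qquad 
E\,I_{\mathcal E}\sum_ip_i\big|\mathbb P_i[\varepsilon(s_i-p_i\xi_i)]\big|\le C\eta^aV .$$
With (B.1) and (B.6), this gives
$$\mathbb P\{Z-\hat\theta(T)\}^2\approx\mathbb P\varepsilon^2-G_p+R-2\sum_ip_i^2\tau_i^\sharp.\tag{D.1}$$
Since $\operatorname{Var}(\mathbb P\varepsilon^2)\le C\pi_0$, the left side is uniformly $\bar c+o_P(1)$. By Section B.3, both conclusions persist under (C2), with a different term free of $h$ and remainder $o_P(R)$.

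Let $n_i$ be the number of responses of subject $i$. Then
$$\mathbb PH=\frac{K_0^d}{h^d}\sum_i\frac{p_i^2}{n_i}\,\mathbb P_i[\mathbf e^\top\hat S^{-1}\mathbf e],$$
which is at most $CV$ on $\mathcal E$. By Lemma 2 we may replace $\hat S$ by $S$. The resulting sum has variance at most $C\sum_ip_i^4\omega_i^2$, and $P[\mathbf e^\top S^{-1}\mathbf e]=1+O(h)$. Hence $\mathbb PH\approx K_0^d\pi_d/h^d$.

Dividing (D.1) by $(1-\mathbb PH)^2$ therefore adds $2\bar cK_0^d\pi_d/h^d+o_P(R)$. Substituting $\tau_i^\sharp$ and absorbing $-2c_0\pi_0$ into $Q_p'$ proves (5.1). □

PROOF OF COROLLARY 5.1. The deterministic part of (5.1) is
$$\|b_h\|^2+\lambda\kappa c_1\pi_1/h+c_0\pi_0 .$$
For $\lambda>0$ this is of the same order as $R$, so $\tilde h$ minimizes it up to a factor $1+o_P(1)$. If $\lambda=1$, it equals $R$. If $R_p/\pi_0\to c_0$, its first two terms must be $o_P(\pi_0)$ at $\tilde h$. This proves (a).

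In (b), the minimum of $\beta h^4+\lambda\kappa c_1/(nNh)$ is at least of order $1/n$. So $\tilde h$ is asymptotically equivalent to its minimizer $\{\lambda\kappa c_1/(4\beta nN)\}^{1/5}$. The same holds for $h_0$ with $\lambda=1$. □

PROOF OF COROLLARY 5.2. Up to a term free of $h$ and a remainder $o_P(R)$, GCV equals
$$\Phi(h)=\beta h^4-\frac{D_1}h+\frac{D_2}{h^2},\qquad D_1=\frac{2(2K_0-\kappa)c_1}{nN},\quad D_2=\frac{\lambda\kappa^2c_2}{nN(N-1)} .$$
Here $D_1>0$, because $\kappa\le K_0$. The unique minimizer $h_G$ solves
$$4\beta h_G^6+D_1h_G=2D_2.\tag{D.2}$$
Thus $h_G\asymp\min\{(nN^2)^{-1/6},N^{-1}\}$, and $\mathcal H_p$ contains a bandwidth asymptotically equivalent to it.

Put $\vartheta=D_1h_G/(2D_2)\in[0,1]$. For $h=uh_G$,
$$\Phi(h)-\Phi(h_G)=\frac{D_2}{h_G^2}\Big\{\vartheta(1-u^{-1})^2+(1-\vartheta)\Big(u^{-2}+\frac{u^4}2-\frac32\Big)\Big\},$$
$$R(p,h)\le C\,\frac{D_2}{h_G^2}\{1+u^{-2}+(1-\vartheta)u^4\}.$$
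When $u$ is bounded away from 1, the first expression is at least a constant times the bound in the second. Hence $\tilde h/h_G\to1$ in probability.

In Case 1, (D.2) gives $h_G/h_0\to\lambda^{1/6}$, and $R(p,uh_0)/R_p\to(u^4+2u^{-2})/3$.

In Case 2, write $h=xn^{-1/4}$. Then $nR$ and $n\Phi$ converge to functions of $x$ with unique minimizers. If $\lambda\le1$, the limit of $n(R-\Phi)$ has a strictly negative derivative, so these minimizers differ.

In Case 3, (D.2) gives $h_G\sim2D_2/D_1\sim\kappa c_2/(\varrho c_1N)$. The squared bias is $o(1/n)$, and substitution in (2.2) gives
$$nR(p,\tilde h)\to c_0+(2\varrho+\varrho^2)c_1^2/c_2 .$$
Finally, any grid bandwidth with $N^{-1}\ll h\ll n^{-1/4}$ shows that $nR_p\to c_0$. □

PROOF OF COROLLARY 5.3. Let $h_-=\min\mathcal H_p$. By (2.3), $Nh_-\sim(n\eta)^{-1/d}$. Hence $V(p,h_-)\asymp\eta$ and $\|b_{h_-}\|^2=o(\eta)$. By (5.1), uniformly on $\mathcal H_p$,
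$$\mathrm{GCV}(p,h)-Q_p'=\|b_h\|^2\{1+o_P(1)\}+\lambda V(p,h_-)(h_-/h)^d+o_P(\eta).$$
Since $\lambda<0$, this forces $\tilde h/h_-\to1$, and so $R(p,\tilde h)\asymp\eta$. A bandwidth of order $n^{-1/4}$ gives $R_p=O(n^{-a})$. □
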